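# The Trade-off between Regret and Computation in Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to learn in loop-free Markov decision processes (MDPs) with arbitrarily changing costs. For $T$ episodes, $L$ layers and $d$ state-action pairs, Dick, György and Szepesvári (2014) obtained near-optimal regret with a per-episode cost growing as $d^{3.5}T^{1/4}$, and asked whether regret must be traded against computation. We determine this trade-off under full information, in the model where the transition kernel is accessed by sampling. With $m$ operations per episode, the minimax regret is $\min\{LT,\,L\sqrt{T(1+dL/m)}\}$, up to a factor $O(\sqrt{\ln(ed/L)})$. In particular, $O(dL)$ operations per episode suffice for near-optimal regret, and $O(d)$ do not. The lower bound persists when the kernel is also given as a table, as long as the total budget is a small fraction of the table's size. Under bandit information, our method reaches average regret $\tilde O(\varepsilon L)$ in the near-optimal number $d/(L\varepsilon^2)$ of episodes with $O(L^2/\varepsilon)$ operations per episode, whatever the number of states and actions.

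## 1. Introduction

We consider a learner who repeatedly crosses a finite MDP whose state space $\mathcal X$ is divided into layers $\mathcal X_1,\dots,\mathcal X_L$. An episode starts in $\mathcal X_1$, at a state drawn from $\mu_0$. In state $x$ the learner picks an action $a\in\mathcal A(x)$ and moves to a state of the next layer, drawn from $P(\cdot|x,a)$. The episode ends after the action in layer $L$. This is the loop-free stochastic shortest path (LF-SSP) problem.

Let $\mathcal U$ be the set of state-action pairs and $d=|\mathcal U|$. Cost functions $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal U}$ are fixed in advance and hidden from the learner. Before episode $t$ the learner commits to a Markov policy $\pi_t$. If $\mu^\pi(u)$ denotes the probability that $\pi$ visits $u$, the expected regret is

$$\mathbf R_T=\mathbb E\Big[\sum_{t=1}^T\langle\mu^{\pi_t},\ell_t\rangle\Big]-\min_\pi\sum_{t=1}^T\langle\mu^\pi,\ell_t\rangle .$$

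Under *full information*, any entry of $\ell_t$ can be read after episode $t$. Under *bandit information*, only the costs of the visited pairs are seen.

Mirror descent over occupation measures attains the optimal rates, $\tilde O(L\sqrt T)$ and $\tilde O(\sqrt{LdT})$ respectively (Zimin & Neu, 2013; Dick et al., 2014). It needs an entropic projection in every episode. Dick et al. analyzed the cost of this step. Their algorithm MD² takes $\tilde O(d^{3.5}T^{1/4}/\sqrt{\mu_{\min}})$ operations per episode, where $\mu_{\min}$ is the smallest visitation probability of an exploration policy (their Theorems 7 and 9). They asked whether its regret can be combined with the low cost of the local method of Neu et al. (2010), or whether the trade-off is unavoidable.

Recent projection-free methods narrow the gap but lose powers of $L$. With a constant number of passes over $P$ per episode, Schlisselberg et al. (2026) obtain regret $\tilde O(L^{3/2}\sqrt T)$ under full information, and Li & Tsuchiya (2026a) obtain $\tilde O(\sqrt{LdT}+L\sqrt{|\mathcal X|T})$ under bandit information. Levy et al. (2026) do not use $P$ and need only $O(L\max_x|\mathcal A(x)|)$ amortized operations per episode, with bandit regret $\tilde O(L^{3/2}\sqrt{dT})$. Without access to $P$, the optimal bandit regret is $\tilde\Theta(L\sqrt{dT})$ (Li & Tsuchiya, 2026b).

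We give an algorithm that keeps the regret of MD², up to constant factors, and replaces projections by sampling. Under full information it needs $O(dL)$ operations per episode, with no dependence on $T$, on $\mu_{\min}$ or on the density of $P$. We prove that this cost, and the regret we obtain for every smaller budget, are optimal up to logarithmic factors. Under bandit information our upper and lower bounds on the cost differ by a factor $\tilde O(1/\varepsilon)$, where $\varepsilon L$ is the average regret.

Several ingredients come from earlier work. Our backward pass is a one-sample version of the soft Bellman recursion (Rawlik et al., 2012; Neu et al., 2017), whose stability Li & Tsuchiya (2026a) bound by the squared cost of a path. Inverse probabilities are estimated by geometric resampling (Neu & Bartók, 2013), with implicit exploration (Kocák et al., 2014). Shifted entropies appear in Buchbinder et al. (2012), and Sidford et al. (2018) reduce variance in planning by estimating increments. Our inner loop resembles smoothed fictitious play with a constant step (Zhao & Zhu, 2021), with an extrapolation term in the spirit of Chambolle & Pock (2011). Sampling-based primal-dual methods for a single fixed cost function are given by Jin & Sidford (2020). The new step is to show that $O(L)$ very noisy passes per update preserve the second-order regret bound of exact mirror descent, even though no occupation measure is ever estimated accurately.

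Section 2 fixes the notation and the computational model, and Section 3 presents the algorithm. Sections 4 and 5 treat full and bandit information. The proofs are in the appendix.

## 2. Online Shortest Path Problems and Their Computational Cost

Products, quotients and functions of vectors in $\mathbb R^{\mathcal U}$ are taken coordinatewise, and scalars are identified with constant vectors. We write $y_+=\max\{y,0\}$.

### 2.1. Occupation Measures and Path Distributions

Let $\mathcal U_l$ be the set of pairs in layer $l$. Every occupation measure has mass one on each $\mathcal U_l$ and satisfies flow conservation:

$$\sum_{a}\mu^\pi(x',a)=\sum_{u\in\mathcal U_l}\mu^\pi(u)P(x'|u),\qquad x'\in\mathcal X_{l+1}.$$

A policy $\pi$ also induces a distribution $p^\pi$ on paths $\xi=(u_1,\dots,u_L)$. The ratio $p^\rho(\xi)/p^\pi(\xi)=\prod_{u\in\xi}\rho(u)/\pi(u)$ can be computed in $O(L)$ operations without knowing $P$. We use the divergences

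$$D(\rho,\pi)=\mathrm{KL}(p^\rho\|p^\pi)=\langle\mu^\rho,\ln(\rho/\pi)\rangle,\qquad D_R(\mu,\mu')=\langle\mu,\ln(\mu/\mu')\rangle .$$

The second is the one used by MD². The chain rule, applied in each layer, gives $D(\rho,\pi)\le D_R(\mu^\rho,\mu^\pi)$.

A *mixture* $\nu$ is a finitely supported distribution over policies. Its occupation measure is $\mathbb E_{\rho\sim\nu}\,\mu^\rho$.

### 2.2. The Computational Model

We count operations on real numbers, including $\exp$, $\ln$, rounding and drawing a uniform random number. Reading one cost entry is one operation. The learner knows $\mathcal U$ and $T$. We consider two kinds of access to the dynamics.

- In the *sampling model*, one operation draws a state from $\mu_0$ or from $P(\cdot|u)$ for a chosen $u$.
- In the *table model*, one operation may alternatively read an entry $P(x'|u)$.

A learner has *cost $m$* if, on every instance, its expected total number of operations is at most $mT$, including preprocessing.

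Our algorithm works in the sampling model. If $P$ is supplied only as a table, a sampler can be built once, in time linear in the table's size, by the alias method (Vose, 1991). We use the same method to prepare each policy in $O(d)$ operations, after which a path can be drawn in $O(L)$ operations.

## 3. Online Linear Optimization over Occupation Measures

This section develops a substitute for the projected mirror descent step. Fix $0<\gamma\le L/d$. All policies maintained by the algorithm give positive probability to every action.

### 3.1. A Sampled Backward Pass

The procedure $\mathrm{Backward}(\pi,v)$ takes a policy and a vector $v\in\mathbb R^{\mathcal U}$. It draws one successor $x'_u\sim P(\cdot|u)$ independently for each $u\notin\mathcal U_L$. Working from layer $L$ down to layer 1, it computes

$$Q(u)=v(u)+V(x'_u),\qquad V(x)=-\ln\sum_a\pi(x,a)e^{-Q(x,a)},$$

where $V(x'_u)=0$ for $u\in\mathcal U_L$. It returns $\pi^+(x,a)=\pi(x,a)e^{V(x)-Q(x,a)}$ and takes $O(d)$ operations.

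**Lemma 1.** *If $v\ge-1/L$, there is a number $S\in[0,L\langle\mu^\pi,v^2\rangle]$ such that, for every policy $\rho$,*

$$\mathbb E\,D(\rho,\pi^+)=D(\rho,\pi)+\langle\mu^\rho-\mu^\pi,v\rangle+S .$$

Used alone, this update gives a regret bound of order $L^{3/2}\sqrt T$, because of the factor $L$ in the bound on $S$. The rest of the construction removes that factor.

### 3.2. A Sampled Forward Pass

Let $\nu$ be a mixture with occupation measure $\mu$, and put $z=\mu+\gamma$. The procedure $\mathrm{Forward}(\pi,\nu)$ estimates $(\mu^\pi-\mu)/z$ using two independent experiments.

1. Repeat the following: stop with probability $\gamma/(1+\gamma)$, and otherwise draw $\rho\sim\nu$ and $\xi\sim p^\rho$. Let $W(u)$ be the number of paths up to and including the first one that contains $u$, and let $F(u)=(1-p^\pi(\xi)/p^\rho(\xi))_+$ for that draw. If no path contains $u$, let $W(u)$ be the total number of paths and $F(u)=0$.
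2. Draw $\lceil1/\gamma\rceil$ independent pairs $\rho\sim\nu$, $\xi\sim p^\pi$. Let $M(u)$ be the average of $\mathbb I\{u\in\xi\}(1-p^\rho(\xi)/p^\pi(\xi))_+$.

The procedure returns $Y=WM-F$. Its expected number of operations is $O(d+L/\gamma)=O(L/\gamma)$.

**Lemma 2.** *We have $\mathbb EW=1/z$ and $\mathbb EW^2\le3/z^2$. Moreover, $Y\ge-1$, $\mathbb EY=(\mu^\pi-\mu)/z$, and*

$$\langle z,\mathbb EY^2\rangle\le6\langle z,(\mathbb EY)^2\rangle+14L\,\mathbb E_{\rho\sim\nu}D(\rho,\pi).$$

### 3.3. MDB: Mirror Descent with a Backlog

The idea is to add the regularizer $\langle z,\ln z\rangle$ to the path entropy that underlies Lemma 1. This amounts to charging every change in $\ln z$ to the policy as an extra cost. We estimate these changes with the forward pass, store them in a backlog together with the incoming costs, and release the backlog at a rate of order $1/L$.

The state of the algorithm is a policy $\pi$, a mixture $\nu$ and a backlog $b\in\mathbb R^{\mathcal U}$. Initially $\pi$ is a given policy $\pi^0$, the mixture is the point mass $[\pi^0]$, and $b=0$. Set

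$$\beta=\frac{1}{2^{12}L},\qquad\alpha=\frac{\beta}{1+\beta}.$$

On receiving a vector $g\ge0$, MDB sets $b\leftarrow\min\{b+g,1\}$. It then performs the following *inner step* $3/\beta$ times, with fresh randomness:

$$
\begin{aligned}
\nu^+&=(1-\alpha)\nu+\alpha[\pi],\\
\delta&=\beta\cdot\mathrm{Forward}(\pi,\nu^+),\\
v&=8\beta\,(b+b^2+4\delta),\\
\pi^+&=\mathrm{Backward}(\pi,v),\\
b^+&=\min\{b+\delta-v,\,1\}.
\end{aligned}
$$

The mixture is stored as the list of past policies. Its weights are geometric, so a policy can be drawn from it in $O(1)$ operations.

Let $D_{\max}=\max_\pi D_R(\mu^\pi,\mu^{\pi^0})$. Throughout, $\Gamma$ denotes either of the following:

$$\Gamma\ge2D_{\max}+2L\quad(\pi^0\text{ arbitrary}),\qquad\quad\Gamma=3L\ln(e/\gamma)\quad(\pi^0\text{ uniform}).\tag{1}$$

**Theorem 3 (MDB).** *Feed MDB nonnegative random vectors $g_1,\dots,g_N$, each of which may depend on the past. Let $\mu_k$ be the occupation measure of the mixture just before $g_k$ arrives. Then, for every policy $\pi^*$,*

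$$\mathbb E\sum_{k=1}^N\langle\mu_k-\mu^{\pi^*},g_k\rangle\le\Gamma+48\,\mathbb E\sum_{k=1}^N\langle\mu_k+\gamma,g_k^2\rangle .$$

*Each update takes $O(L^2/\gamma)$ operations in expectation. The inequality also holds if the output of $\mathrm{Forward}$ is replaced by its mean.*

Apart from constants and the shift $\gamma$, this is the guarantee of entropic mirror descent with exact projections.

## 4. Learning under Full Information

Divide the episodes into $N=\lceil T/B\rceil$ batches of length $B$, padding the last one with zero costs. In each episode, follow a policy drawn afresh from the current mixture. In batch $k$, read the cost of each pair $u$ in one uniformly chosen episode $t(u)$ of the batch. At the end of the batch, feed MDB the vector $g_k(u)=\eta\,\ell_{t(u)}(u)$.

**Theorem 4 (MDB on LF-SSP, full information).** *Let $1\le B\le T$, $\gamma=L/d$ and $\eta=\sqrt{\Gamma/(96LN)}$. The learner above has cost $O(L+dL/B)$ in the sampling model, and*

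$$\mathbf R_T\le28\sqrt{\Gamma LBT}.$$

For $B=1$ the regret is $O(\sqrt{LTD_{\max}}+L\sqrt T)$, as in Theorem 7 of Dick et al. (2014), while the cost falls from $\tilde O(d^{3.5}T^{1/4}/\sqrt{\mu_{\min}})$ to $O(dL)$. When rows of $P$ have many more than $L$ nonzero entries, this is less than one pass over $P$. From the uniform policy, the regret is $O(L\sqrt{T\ln(ed/L)})$. In general the logarithm cannot be replaced by $\ln\max_x|\mathcal A(x)|$: for $A$ actions and large $T$, Schlisselberg et al. (2026) prove the lower bound $\Omega(L\sqrt{T\min\{L\ln A,\ln(d/L)\}})$.

The next result shows that no learner uses its budget much better. As in lower bounds for planning with a generative model (Azar et al., 2013; Sidford et al., 2018), the instance hides small differences in transition probabilities of order $1/L$.

**Theorem 5 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $L\ge2$, let $d$ be a multiple of $4L$, and let $m\ge L$. For every learner of cost $m$ in the sampling model, there is a full-information instance with $L$ layers, $d$ pairs and two actions per state on which*

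$$\mathbf R_T\ge c\,\min\Big\{LT,\;L\sqrt{T(1+dL/m)}\Big\}.$$

*The same holds in the table model if $d\ge CL^2$ and $mT\le d^2/(CL)$.*

The kernel used for the table model has $\Theta(d^2/L)$ nonzero entries. The last condition thus says that the learner cannot read more than a small fraction of it.

**Corollary 6 (The trade-off).** *Let $L,d$ be as in Theorem 5, and let $m$ be at least a sufficiently large constant times $L$. In the sampling model, the minimax full-information regret of learners of cost $m$ is*

$$\min\Big\{LT,\;L\sqrt{T(1+dL/m)}\Big\},$$

*up to a factor $O(\sqrt{\ln(ed/L)})$.*

The trade-off observed by Dick et al. is therefore real. At cost $\Theta(d)$ and for $T\ge L$, the best regret is $\tilde\Theta(L^{3/2}\sqrt T)$. Regret $\tilde O(L\sqrt T)$, whenever it is nontrivial, requires cost $\tilde\Omega(dL)$.

## 5. Learning under Bandit Information

We use the same batches and again draw a fresh policy from the mixture in each episode. Let $C_k(u)$ be the total cost observed at $u$ in batch $k$. Obtain $W_k$ by running the first experiment of Section 3.2 on the current mixture, and feed MDB the vector

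$$g_k=\eta\,W_kC_k .$$

**Theorem 7 (MDB on bandit LF-SSP).** *Let $d/L\le B\le T$, $\gamma=(L/d)\sqrt{B/T}$ and $\eta=\sqrt{\Gamma/(576LBT)}$. The learner above has cost $O\big(L+(dL/B)\sqrt{T/B}\big)$ in the sampling model, and*

$$\mathbf R_T\le49\sqrt{\Gamma LBT}.$$

*If $\mu_0$ is known and the rows of $P$ are given as lists of average length at most $s$, where $s\ge1$, the same regret is attainable at cost $O(L+dLs/B)$.*

Take $B=\lceil d/L\rceil$. The regret is then $O(\sqrt{dT(D_{\max}+L)})$, which matches Theorem 9 of Dick et al. (2014) up to constants whenever $D_{\max}=\Omega(L)$. From the uniform policy it is $O(\sqrt{LdT\ln(eT)})$. Writing $T=d/(L\varepsilon^2)$, the cost is

$$O(L^2/\varepsilon)\ \text{ with a sampler},\qquad O(L^2s)\ \text{ with explicit rows}.$$

Neither expression involves the number of states or actions. By comparison, the method of Li & Tsuchiya (2026a) takes $\Theta(ds)$ operations per episode, and with boundedly many actions its regret bound is larger by a factor $\sqrt L$. Their bound holds with high probability, whereas ours is in expectation.

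Theorem 5 applies to bandit learners as well. It shows that regret $\tilde O(\sqrt{LdT})$, whenever it is nontrivial, requires cost $\tilde\Omega(L^2)$ in the sampling model.

## 6. Conclusions

We replaced the projection in MD² by $O(L)$ sampled passes and showed that the resulting trade-off between regret and computation is optimal under full information, up to the square root of a logarithm. We did not optimize constants or memory.

Three questions remain open. The first is whether the factor $1/\varepsilon$ in the bandit cost can be removed. The second is whether faster updates are possible when preprocessing of $P$ is free, since our lower bound counts it. The third is the corresponding trade-off for uniformly ergodic MDPs.

## A. Proofs

### A.1. Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** By the definition of $\pi^+$,

$$D(\rho,\pi^+)-D(\rho,\pi)=\sum_{u=(x,a)}\mu^\rho(u)\big(v(u)+V(x'_u)-V(x)\big).$$

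For $u\in\mathcal U_l$ with $l<L$, the values of $V$ on $\mathcal X_{l+1}$ depend only on successors drawn for later layers, so they are independent of $x'_u$. Hence $\mathbb EV(x'_u)=\sum_{x'}P(x'|u)\,\mathbb EV(x')$. By flow conservation, the terms involving $V$ telescope in expectation to $-\mathbb E\langle\mu_0,V\rangle$. This proves the identity with

$$S=\langle\mu^\pi,v\rangle-\mathbb E\langle\mu_0,V\rangle .$$

Taking $\rho=\pi$ shows that $S\ge0$.

Let $Z=\sum_{u\in\xi}v(u)$ for $\xi\sim p^\pi$, so that $Z\ge-1$. The same independence gives

$$\mathbb Ee^{-V(x)}=\sum_a\pi(x,a)e^{-v(x,a)}\sum_{x'}P(x'|x,a)\,\mathbb Ee^{-V(x')},$$

where the inner sum is read as 1 in the last layer. Backward induction yields $\mathbb E\langle\mu_0,e^{-V}\rangle=\mathbb Ee^{-Z}$. Using $V\ge1-e^{-V}$, and $e^{-y}\le1-y+y^2$ for $y\ge-1$, we obtain

$$\mathbb E\langle\mu_0,V\rangle\ge1-\mathbb Ee^{-Z}\ge\mathbb EZ-\mathbb EZ^2 .$$

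Finally, $\mathbb EZ=\langle\mu^\pi,v\rangle$, and $\mathbb EZ^2\le L\langle\mu^\pi,v^2\rangle$ by Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Fix $u$ and omit it from the notation. Put $\kappa=(1-\mu)/(1+\gamma)$, so that $1-\kappa=z/(1+\gamma)$. The event $W\ge k$ means that a $k$th path is drawn and the first $k-1$ miss $u$. Its probability is $\kappa^{k-1}/(1+\gamma)$. Therefore

$$\mathbb EW=\frac1z,\qquad\mathbb EW^2=\sum_{k\ge1}\frac{(2k-1)\kappa^{k-1}}{1+\gamma}=\frac{2+\gamma-\mu}{z^2}\le\frac3{z^2}.$$

Summing over paths of positive probability, define

$$m_\pm=\mathbb E_{\rho\sim\nu}\sum_{\xi\ni u}\big(\pm(p^\pi(\xi)-p^\rho(\xi))\big)_+,\qquad h_\pm=\mathbb E_{\rho\sim\nu}\sum_{\xi\ni u}\frac{\big(\pm(p^\pi(\xi)-p^\rho(\xi))\big)_+^2}{\max\{p^\pi(\xi),p^\rho(\xi)\}}.$$

Then $m_+-m_-=\mu^\pi-\mu$, and $m_-^2\le\mu h_-$ by Cauchy–Schwarz.

Summing over the index of the first path that contains $u$ gives $\mathbb EF=m_-/z$ and $\mathbb EF^2=h_-/z$. Since $M$ averages at least $1/\gamma$ independent terms, $\mathbb EM=m_+$ and $\mathbb EM^2\le m_+^2+\gamma h_+$. As $M$ is independent of $W$, we get $\mathbb EY=(\mu^\pi-\mu)/z$. Clearly $Y\ge-F\ge-1$.

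Both $WM$ and $F$ are nonnegative, so $Y^2\le W^2M^2+F^2$. Using $m_+^2\le2(m_+-m_-)^2+2\mu h_-$ and $\mu,\gamma\le z$,

$$z\,\mathbb EY^2\le\frac{3(m_+^2+\gamma h_+)}z+h_-\le6z(\mathbb EY)^2+7(h_++h_-).$$

Now sum over $u$. Each path contains $L$ pairs, and Taylor's theorem gives

$$\frac{(p-q)^2}{\max\{p,q\}}\le2\Big(p\ln\frac pq-p+q\Big).$$

Hence $\sum_u(h_++h_-)\le2L\,\mathbb E_{\rho\sim\nu}D(\rho,\pi)$. ∎

### A.2. Proofs for Section 3.3

For a state $(\pi,\nu,b)$, let $\mu$ be the occupation measure of $\nu$, and define

$$z=\mu+\gamma,\qquad G=\mathbb E_{\rho\sim\nu}D(\rho,\pi),\qquad\mathcal E=G+4\langle z,b^2\rangle .$$

We first study one inner step, conditionally on the state before it. A superscript $+$ marks quantities after the step. Note that $\mu^+$ and $z^+$ are deterministic. Put

$$r=1-z/z^+,\qquad w=b+b^2+4\delta,\qquad y=b+\delta-8\beta w,\qquad o=(y-1)_+ .$$

Thus $v=8\beta w$ and $b^+=y-o$.

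Since $z^+-z=\alpha(\mu^\pi-\mu)=\beta(\mu^\pi-\mu^+)$, we have

$$z^+r=\beta(\mu^\pi-\mu^+),\qquad-\beta\le r<1,\qquad\beta\mu^\pi\le(\beta+r)z^+,\qquad\langle z^+,r\rangle=0.\tag{2}$$

Also $\mathbb E_{\rho\sim\nu^+}D(\rho,\pi)=(1-\alpha)G$, so Lemma 2 gives

$$\delta\ge-\beta,\qquad\mathbb E\delta=r,\qquad\langle z^+,\mathbb E\delta^2\rangle\le6\langle z^+,r^2\rangle+14L\beta^2G.\tag{3}$$

These are the only properties of $\delta$ that we use. They also hold for $\delta=r$.

**Lemma 8.** *Suppose $-1/4\le b\le1$. Then $v\ge-1/L$ and $-1/4\le b^+\le1$. Moreover, $\mathbb E\mathcal E^+\le\mathcal E-\Delta$, where*

$$\Delta=\frac\beta2G+\big\langle z^+,\;r^2+3(\beta+r)b^2+34\beta b^2+8\,\mathbb Eo\big\rangle\ge\frac\beta2\,\mathcal E .$$

**Proof.** We have $w\ge-1/4-4\beta$, so $v\ge-1/L$. Next,

$$y=b-8\beta(b+b^2)+(1-32\beta)\delta .$$

The map $b\mapsto b-8\beta(b+b^2)$ is increasing on $[-1/4,1]$ and equals $-1/4+3\beta/2$ at the left endpoint. Since $\delta\ge-\beta$, it follows that $y\ge-1/4$. This proves the range of $b^+$.

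Apply Lemma 1 conditionally on $\delta$ and average over $\rho\sim\nu^+$. By (2) and (3),

$$\mathbb EG^+=(1-\alpha)G+\langle\mu^+-\mu^\pi,\mathbb Ev\rangle+\mathbb ES=(1-\alpha)G-8\langle z^+,r(b+b^2+4r)\rangle+\mathbb ES,\tag{4}$$

where

$$0\le S\le64L\beta^2\langle\mu^\pi,w^2\rangle\le\tfrac1{64}\langle z^+,(\beta+r)w^2\rangle .$$

For the other part of $\mathcal E$, note that $z=(1-r)z^+$, that $(b^+)^2\le y^2-2o$, and that

$$\mathbb Ey^2=b^2+2rb+\mathbb E\delta^2-16\beta\,\mathbb E[(b+\delta)w]+64\beta^2\,\mathbb Ew^2 .$$

When we add the two parts, the terms $\pm8rb$ cancel. We obtain $\mathbb E\mathcal E^+-\mathcal E\le-\alpha G+\langle z^+,X\rangle$, with

$$X=4\,\mathbb E\delta^2-32r^2-4rb^2-8\,\mathbb Eo-64\beta\,\mathbb E[(b+\delta)w]+\Big(256\beta^2+\frac{\beta+r}{64}\Big)\mathbb Ew^2 .$$

We bound the last two terms using $\beta\le2^{-12}$. First,

$$\mathbb E[(b+\delta)w]=b^2(1+b)+rb(5+b)+4\,\mathbb E\delta^2\ge\tfrac34b^2-6|rb|,$$

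and $384\beta|rb|\le r^2+192^2\beta^2b^2\le r^2+9\beta b^2$. Hence

$$-64\beta\,\mathbb E[(b+\delta)w]\le r^2-39\beta b^2 .$$

Second, $\mathbb Ew^2\le8b^2+32\,\mathbb E\delta^2$ and $0\le\beta+r\le1+\beta$, so

$$\Big(256\beta^2+\frac{\beta+r}{64}\Big)\mathbb Ew^2\le\beta b^2+(\beta+r)b^2+\mathbb E\delta^2 .$$

Writing $-4rb^2=-4(\beta+r)b^2+4\beta b^2$, we conclude that

$$X\le5\,\mathbb E\delta^2-31r^2-3(\beta+r)b^2-34\beta b^2-8\,\mathbb Eo .$$

By (3), $5\langle z^+,\mathbb E\delta^2\rangle\le30\langle z^+,r^2\rangle+70L\beta^2G$. Since $\alpha-70L\beta^2\ge\beta/2$, we get $\mathbb E\mathcal E^+\le\mathcal E-\Delta$.

Every term of $\Delta$ is nonnegative and $z\le(1+\beta)z^+$, so $\Delta\ge\beta\mathcal E/2$. ∎

Now fix a comparator $\pi^*$, write $\mu^*=\mu^{\pi^*}$ and $z^*=\mu^*+\gamma$, and define

$$\Psi=D(\pi^*,\pi)-\tfrac98G+\langle z^*-z,b\rangle-\langle z^*,\ln z\rangle .$$

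**Lemma 9.** *If $-1/4\le b\le1$, then $\mathbb E\Psi^+\le\Psi+4\Delta$.*

**Proof.** We split $\Psi$ into four parts and compute their expected changes.

By Lemma 1 and the first form of (4), the change in $D(\pi^*,\pi)-G$ is

$$\alpha G+\langle z^*-z^+,\mathbb Ev\rangle .$$

By the second form of (4) and $S\ge0$, the change in $-G/8$ is at most

$$\alpha G/8+\langle z^+,rb+rb^2+4r^2\rangle .$$

Since $b^+-b=\delta-v-o$ and $z^+-z=z^+r$, the change in $\langle z^*-z,b\rangle$ is

$$\langle z^*-z^+,\;r-\mathbb Ev-\mathbb Eo\rangle-\langle z^+,rb\rangle .$$

The change in $-\langle z^*,\ln z\rangle$ is $\langle z^*,\ln(1-r)\rangle\le-\langle z^*,r\rangle$.

Add the four parts and use $\langle z^+,r\rangle=0$ and $\langle z^*,o\rangle\ge0$. This gives

$$\mathbb E\Psi^+-\Psi\le\tfrac98\alpha G+\langle z^+,\;rb^2+4r^2+\mathbb Eo\rangle\le4\Delta .\qquad∎$$

**Proof of Theorem 3.** We may assume that the numbers $V_k=\mathbb E\langle\mu_k+\gamma,g_k^2\rangle$ are finite. Let $\Phi=\Psi+4\mathcal E$. Both $\mathcal E$ and $\Phi$ are bounded below, so the estimates that follow also show inductively that they are integrable. A subscript $k$ refers to the state just before $g_k$ arrives, and $N+1$ to the final state.

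The arrival of $g\ge0$ preserves $-1/4\le b\le1$, so Lemmas 8 and 9 apply to every inner step. Thus inner steps do not increase $\Phi$ in expectation. Furthermore, $3/\beta$ of them multiply the expectation of $\mathcal E$ by at most $e^{-3/2}\le1/4$.

When $g$ arrives, only $b$ changes. It becomes $b+g-o'$, where $o'=(b+g-1)_+$. Since $(b+g-o')^2\le2b^2+2g^2-2o'$, the increase in $\mathcal E$ is at most

$$\mathcal E+8\langle z,g^2\rangle-8\langle z,o'\rangle .$$

The increase in $\Psi$ is at most $\langle\mu^*-\mu,g\rangle+\langle z,o'\rangle$. Consequently,

$$\mathbb E\mathcal E_{k+1}\le\tfrac12\mathbb E\mathcal E_k+2V_k,\qquad\mathbb E[\Phi_{k+1}-\Phi_k]\le\mathbb E\langle\mu^*-\mu_k,g_k\rangle+4\,\mathbb E\mathcal E_k+32V_k .$$

As $\mathcal E_1=0$, the first inequality gives $\sum_{k\le N}\mathbb E\mathcal E_k\le4\sum_kV_k$. Summing the second then gives

$$\mathbb E\sum_k\langle\mu_k-\mu^*,g_k\rangle\le\Phi_1-\mathbb E\Phi_{N+1}+48\sum_kV_k .$$

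Since $4\mathcal E\ge9G/8$ and $\langle\mu^*-\mu,b\rangle\ge-5L/4$,

$$\Phi_1-\Phi_{N+1}\le D(\pi^*,\pi^0)+\langle z^*,\ln(z_{N+1}/z_1)\rangle+5L/4 .\tag{5}$$

It remains to bound (5) by $\Gamma$. The vectors $z^*$ and $z_{N+1}$ have equal mass, so Gibbs' inequality and the log-sum inequality give

$$\langle z^*,\ln(z_{N+1}/z_1)\rangle\le\langle z^*,\ln(z^*/z_1)\rangle\le D_R(\mu^*,\mu_1).$$

Thus (5) is at most $2D_{\max}+2L$.

If $\pi^0$ is uniform, then $D(\pi^*,\pi^0)\le\sum_l\ln|\mathcal U_l|\le L\ln(d/L)\le L\ln(1/\gamma)$. Also, $z^*$ has mass at most $2L$ and $z_{N+1}/z_1\le2/\gamma$. Thus (5) is at most

$$3L\ln(1/\gamma)+(2\ln2+5/4)L\le3L\ln(e/\gamma).$$

Finally, an update consists of $O(L)$ inner steps, each with $O(L/\gamma)$ expected operations. ∎

### A.3. Proofs for Section 4

**Proof of Theorem 4.** Given the history before batch $k$, the mean of $g_k$ is $(\eta/B)\sum_t\ell_t$, where the sum runs over the batch. The expected cost of episode $t$ in that batch is $\langle\mu_k,\ell_t\rangle$. Also, $\langle\mu_k+\gamma,g_k^2\rangle\le2L\eta^2$. By Theorem 3 and $N\le2T/B$,

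$$\mathbf R_T\le\frac B\eta\big(\Gamma+96\eta^2LN\big)=2B\sqrt{96\Gamma LN}\le28\sqrt{\Gamma LBT}.$$

A batch takes $O(BL)$ operations for acting, $O(d+B)$ for reading costs, and $O(L^2/\gamma)=O(dL)$ for the update. ∎

**Proof of Theorem 5.** Let $n=d/(4L)$. Each layer contains $n$ *live* and $n$ *dead* states, both indexed by $1,\dots,n$. Every state has actions $0$ and $1$. The initial state is a uniformly random live state. We prove two lower bounds, whose maximum gives the claim.

First, take any kernel, and in each episode let a fair coin select the action that costs 1 in all states, the other action costing 0. Every learner has expected total cost $LT/2$. By Khintchine's inequality, the better constant action has expected total cost at most $LT/2-L\sqrt{T/8}$. So some cost sequence forces regret $\Omega(L\sqrt T)$.

It remains to prove the bound $\Omega\big(LT\min\{1,\sqrt{dL/(mT)}\}\big)$.

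*The instances.* Put

$$h=\lfloor L/2\rfloor,\qquad p=\frac1{12L},\qquad\theta^2=\min\Big\{1,\frac{nh}{32p(m+L)T}\Big\}.$$

Call the $nh$ live states in layers $1,\dots,h$ *decision states*. For each of them, draw a good action $a^*_x$ uniformly and independently. Set $\bar q(x,a)=p$ if $a=a^*_x$, and $\bar q(x,a)=p(1+\theta)$ otherwise.

A transition from a decision state picks a uniform index $j$. It leads to the dead state $j$ of the next layer if a coin with mean $\bar q(x,a)$ shows 1, and to the live state $j$ otherwise. All other transitions preserve status and index. The two models differ in how the coin is tossed.

- In the sampling model, the coin is tossed afresh at every transition.
- In the table model, one coin for each triple $(x,a,j)$ is tossed in advance, independently, and becomes part of the kernel.

In both cases, each sample, entry lookup or observed transition reveals at most one coin.

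In every episode, the cost is 1 at dead states in layers above $h$ and 0 elsewhere. An episode therefore costs $L-h$ if the state in layer $h+1$ is dead, and 0 otherwise.

Let $q(x,a)$ be the probability of dying under the realized kernel. In the sampling model $q=\bar q$. In the table model $q(x,a)$ is an average of $n$ coins, so $\mathbb E|q-\bar q|\le\sqrt{2p/n}$. For large $C$, the additional hypotheses imply

$$np\theta^2=\min\Big\{\frac n{12L},\frac{n^2h}{32(m+L)T}\Big\}\ge512 .$$

Thus, in both models,

$$\mathbb E|q(x,a)-\bar q(x,a)|\le p\theta/16 .\tag{6}$$

*Information.* Let $N_x$ be the number of distinct coins of state $x$ that are revealed during the run. Then $\sum_x\mathbb EN_x\le(m+L)T$. Let $\mathrm{TV}_x$ be the total variation distance between the laws of the learner's whole history given $a^*_x=0$ and given $a^*_x=1$.

The KL divergence between coins with means $p$ and $p(1+\theta)$ is at most $2p\theta^2$ in either order. Condition on the other good actions and apply the chain rule. The KL divergence between the two laws is then at most

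$$2p\theta^2\,\mathbb E[N_x\mid a^*_x=0]\le4p\theta^2\,\mathbb EN_x .$$

Pinsker's inequality and Cauchy–Schwarz give

$$\sum_x\mathrm{TV}_x\le\theta\sqrt{2p\,nh\,(m+L)T}\le nh/4 .\tag{7}$$

For every episode $t$, we also have $\mathbb E\,\pi_t(x,a^*_x)\le(1+\mathrm{TV}_x)/2$.

*Mistakes.* Fix an episode $t$. Given the kernel and $\pi_t$, each decision state is visited with probability at most $1/n$. Averaging over instances, the probability of dying at a given layer is therefore at most $p(2+\theta)\le3p$. So the learner is alive at each layer $l\le h$ with probability at least $1-3ph\ge7/8$.

The probability of being alive at layer $l$ and taking the good action is at most $\frac1n\sum_x(1+\mathrm{TV}_x)/2$, where the sum runs over the decision states of that layer. Let $\omega_l$ be the probability of being alive at layer $l$ and taking the other action. By (7),

$$\sum_{l=1}^h\omega_l\ge h\Big(\frac78-\frac12-\frac18\Big)=\frac h4 .\tag{8}$$

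*Regret.* For a fixed kernel and policy, let $\lambda_l$ be the probability of being alive at layer $l$, and put

$$e_l=\mathbb E\big[\mathbb I\{\text{alive at }l\}\,(q(u_l)-p)\big].$$

Then $\lambda_{l+1}=(1-p)\lambda_l-e_l$ for $l\le h$. The probability of being dead in layer $h+1$ is thus

$$1-(1-p)^h+\sum_{l=1}^h(1-p)^{h-l}e_l .$$

For the policy that always takes $a^*_x$, each $e_l$ has mean zero over instances. Indeed, $q(x,a^*_x)$ has mean $p$ and is independent of the earlier layers. For the learner, (6) and the visitation bound $1/n$ give $\mathbb Ee_l\ge p\theta\omega_l-p\theta/8$.

Since $(1-p)^h\ge23/24$, inequality (8) shows that the learner's probability of dying exceeds the comparator's, on average, by at least

$$p\theta h\Big(\frac{23}{96}-\frac18\Big)\ge\frac{p\theta h}9 .$$

Multiply by $L-h\ge L/2$, sum over episodes and use $h\ge L/3$. Some instance then has $\mathbf R_T\ge LT\theta/648$. Finally, $m\ge L$ gives $\theta^2\ge\min\{1,dL/(64mT)\}$. ∎

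**Proof of Corollary 6.** The lower bound is Theorem 5. For the upper bound, let $B=\lceil C'dL/m\rceil$ for a sufficiently large constant $C'$. If $B\le T$, apply Theorem 4 with uniform $\pi^0$. Otherwise, following the uniform policy has cost $O(L)$ and regret at most $LT\le L\sqrt{BT}$. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 7.** Condition on the history before batch $k$. Write $z_k=\mu_k+\gamma$, and let $\bar\ell_k$ be the sum of the cost vectors of the batch. Each episode of the batch visits $u$ independently with probability $\mu_k(u)$. Hence

$$\mathbb EC_k=\mu_k\bar\ell_k,\qquad\mathbb EC_k^2\le B^2\mu_k^2+B\mu_k .$$

The vector $W_k$ is independent of $C_k$. By Lemma 2 and $d\le BL$,

$$\mathbb Eg_k=\eta\,\frac{\mu_k}{z_k}\,\bar\ell_k,\qquad\mathbb E\langle z_k,g_k^2\rangle\le3\eta^2(B^2L+Bd)\le6\eta^2B^2L .$$

The first identity gives $\mathbb Eg_k\le\eta\bar\ell_k$ and $\mu_k(\bar\ell_k-\mathbb Eg_k/\eta)\le\gamma\bar\ell_k$. Therefore

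$$\langle\mu_k-\mu^*,\bar\ell_k\rangle\le\frac1\eta\langle\mu_k-\mu^*,\mathbb Eg_k\rangle+\gamma\|\bar\ell_k\|_1 .$$

Sum over the $N\le2T/B$ batches and apply Theorem 3. Since $\Gamma\ge L$,

$$\mathbf R_T\le\frac\Gamma\eta+576\eta LBT+\gamma dT=48\sqrt{\Gamma LBT}+L\sqrt{BT}\le49\sqrt{\Gamma LBT}.$$

A batch takes $O(BL+L^2/\gamma)=O(BL+dL\sqrt{T/B})$ operations in expectation, which gives the first cost bound.

With explicit rows, first build the samplers in $O(ds)$ operations. In each inner step, compute $\mu^\pi$ exactly by flow conservation, in $O(ds)$ operations, and use it to maintain $\mu$. Replace the output of $\mathrm{Forward}$ by its mean, and $W_k$ by $1/z_k$. Theorem 3 and the moment bounds above still apply, and a batch now takes $O(BL+dLs)$ operations. ∎
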